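# EXACT TAIL PROBABILITIES UNDER DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract:** For sums of i.i.d. variables with tail index $\alpha>2$, Nagaev's theorem writes the tail probability as a normal tail plus a one-jump term. We prove this formula, uniformly on the whole half-line, for the partial sums and maximal partial sums of stationary causal processes that are jointly regularly varying and have positive long-run variance. We require the tail sums of two functional dependence measures to be $O(k^{-\chi})$ with $\chi>1/2-1/\alpha$, and we show that this exponent cannot be lowered. The proof uses a two-sided form of the Nagaev inequality of Liu, Xiao, and Wu, which needs no regular variation. For the Gaussian ARCH(1) model with finite variance, we also obtain the exact asymptotics of the moments of partial sums as the order approaches the tail index.

*Key words and phrases:* Functional dependence measure, iterated random function, large deviation, moderate deviation, Nagaev inequality, regular variation.

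## 1. Introduction

A large value of $S_n=X_1+\cdots+X_n$ can come from many small summands or from one large summand. Under independence the two contributions add. Let the $X_i$ be independent and identically distributed (i.i.d.) with mean $0$, variance $\sigma^2$ and a finite moment of some order above two. Let $\mathbb P(X_1>x)$ be regularly varying with index $-\alpha<-2$, and write $\bar\Phi$ for the standard normal tail. Then

$$\mathbb P(S_n>x)=(1+o(1))\Big[\bar\Phi\Big(\frac{x}{\sigma\sqrt n}\Big)+n\mathbb P(X_1>x)\Big]\tag{1.1}$$

uniformly in $x\ge\sqrt n$; see A. V. Nagaev (1969) and Theorem 1.9 of S. V. Nagaev (1979). This formula determines the upper quantiles of $S_n$ at all levels at once. It also shows that the normal approximation ends near $x^2=(\alpha-2)\sigma^2n\log n$.

For nonlinear time series, Liu, Xiao, and Wu (2013) proved an upper bound with the same two ingredients. Their bound involves unspecified constants, so it does not determine either contribution. It also requires a finite moment of the order that appears in it. In their ARCH example the moment estimates deteriorate as this order approaches the tail index, and the true behavior near the index was not determined.

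The two terms in (1.1) have mostly been studied separately under dependence. For the normal term, see Wu and Zhao (2008) and Jirak (2026a, 2026b), and also the strong approximation of Li and Wu (2026). For the jump term, Mikosch and Wintenberger (2013) gave general sufficient conditions and found the constant that accounts for clustering. For Markov chains, their zone starts at a power of $n$ above $\sqrt n$. Buraczewski et al. (2013) treated affine recursions when $x$ is of larger order than $\sqrt n\log n$ and subexponential in $n$. Mikosch and Rodionov (2021) reached $x\gg(n\log n)^{1/2}$ for $m$-dependent sequences. Both terms were obtained by Peligrad et al. (2014) for linear processes, including long-memory ones, where $S_n$ is a weighted sum of independent variables.

Here we prove the full formula for a general class of nonlinear processes. We consider

$$X_i=g(\ldots,\varepsilon_{i-1},\varepsilon_i),\qquad \mathbb EX_0=0,\tag{1.2}$$

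where the $\varepsilon_i$ are i.i.d. random elements, and we put $\mathcal F_i=\sigma(\varepsilon_j:j\le i)$. Let $X_j'$ be obtained from $X_j$ by replacing $\varepsilon_0$ with an independent copy. Following Wu (2005), set

$$\theta_{j,p}=\|X_j-X_j'\|_p,\qquad \Theta_{k,p}=\sum_{j\ge k}\theta_{j,p}.$$

A bound $O(k^{-\chi})$ on a tail sum is understood to include finiteness of the whole sum. Our standing assumptions are

$$\Theta_{0,2}<\infty,\qquad \sigma^2:=\sum_{k\in\mathbb Z}\operatorname{cov}(X_0,X_k)>0.$$

The symbol $T_n$ denotes any one of

$$S_n,\qquad \max_{0\le k\le n}S_k,\qquad S_n^*=\max_{0\le k\le n}|S_k|.$$

For a path $s$ starting at $0$, let $T(s)$ be, correspondingly, its end value, its supremum, or its supremum norm $\|s\|$. Then $|T(s)-T(s')|\le\|s-s'\|$, and inserting zero increments does not change $T$. Let $\Psi(z)=\mathbb P(T(B)>z)$, where $B$ is a standard Brownian motion on $[0,1]$. The reflection principle gives

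$$\bar\Phi\le\Psi\le4\bar\Phi,\qquad |\Psi(z)-\Psi(z')|\le4|\bar\Phi(z)-\bar\Phi(z')|.\tag{1.3}$$

For $x\ge0$ we always write

$$z=\frac{x}{\sigma\sqrt n},\qquad \bar x=\max(x,\sqrt n).$$

Positive constants $c,C$ do not depend on $n$ or $x$.

Section 2 turns the inequality of Liu, Xiao, and Wu into a two-sided estimate. Section 3 contains the main result, which is the analogue of (1.1) for $T_n$ under regular variation and two dependence conditions. It is applied there to iterated random functions and to transforms of linear processes. Section 4 shows that the decay exponent in these conditions is sharp.

## 2. A Two-sided Nagaev Inequality

Let $p>2$ and $\Theta_{k,p}=O(k^{-\chi})$ with $\chi>1/2-1/p$. Theorem 2(ii) of Liu, Xiao, and Wu (2013) gives

$$\mathbb P(S_n^*>x)\le Cnx^{-p}+C\exp(-cx^2/n),\qquad x>0.\tag{2.1}$$

Under the same dependence condition we identify both terms. The exponential term becomes the Brownian tail, and the polynomial term becomes the contribution of one short block.

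**Theorem 1.** *Let $p>2$ and $\Theta_{k,p}=O(k^{-\chi})$ for some $\chi>1/2-1/p$. Fix $0<\gamma<1$ and $0<\delta\le1/2$, and put $m=\lfloor n^\gamma\rfloor$. Then, for all $n\ge1$ and $x\ge0$,*

$$\frac nm\mathbb P\big(T_m>(1+\delta)\bar x\big)-C\mathcal E\ \le\ \mathbb P(T_n>x)-\Psi(z)\ \le\ \frac nm\mathbb P\big(T_m>(1-\delta)\bar x\big)+C\mathcal E,\tag{2.2}$$

*where $\mathcal E=n^{-\eta}\{\Psi(z)+n\bar x^{-p}\}$ and*

$$\eta=\frac{\delta^2\lambda}{25p},\qquad \lambda=\min\Big\{\frac{\gamma\kappa}{p},\frac{1-\gamma}{2},\frac{p-2}{6}\Big\},\qquad \kappa=\min\Big(\chi,\frac12\Big)-\frac12+\frac1p.\tag{2.3}$$

No regularity of the tails is assumed. The value of $\eta$ is not optimized. What matters later is that it is positive and continuous in $p$: the factor $n^{-\eta}$ will pay for the gap between $p$ and the tail index.

We use two results on independent centered variables $\xi_1,\ldots,\xi_N$. The maximal Fuk–Nagaev inequality (Borovkov (1972), S. V. Nagaev (1979)) is

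$$\mathbb P\Big(\max_{k\le N}\Big|\sum_{i\le k}\xi_i\Big|>u\Big)\le C_pu^{-p}\sum_i\mathbb E|\xi_i|^p+2\exp\Big(-\frac{c_pu^2}{\sum_i\mathbb E\xi_i^2}\Big).\tag{2.4}$$

By Sakhanenko (1985), for each $r>2$ the $\xi_i$ can be coupled with independent centered normal variables $g_i$ of the same variances so that

$$\mathbb E\max_{k\le N}\Big|\sum_{i\le k}(\xi_i-g_i)\Big|^r\le C_r\sum_i\mathbb E|\xi_i|^r;\tag{2.5}$$

see also Shao (1995).

Let $X_{i,\ell}=\mathbb E(X_i\mid\varepsilon_{i-\ell},\ldots,\varepsilon_i)$, with $X_{i,-1}=0$ and $X_{i,\infty}=X_i$. The next lemma follows the proof of (2.1), keeping track of $\ell$.

**Lemma 1.** *Under the conditions of Theorem 1, for all $n,\ell\ge1$ and $u>0$,*

$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i\le k}(X_i-X_{i,\ell})\Big|>u\Big)\le Cn(\ell^\kappa u)^{-p}+C\exp\{-c(\ell^\kappa u)^2/n\},$$

*where $c$ and $C$ do not depend on $\ell$ or $u$.*

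**Proof.** For fixed $j$, the variables $X_{i,j}-X_{i,j-1}$ are martingale differences when $i$ runs backwards, and their $L^p$ norms are at most $\theta_{j,p}$. Applying the Burkholder and Doob inequalities and summing over $j$, we get

$$\Big\|\max_{k\le v}\Big|\sum_{i=1}^k(X_{i,h'}-X_{i,h})\Big|\Big\|_p\le C\sqrt v\,\Theta_{h+1,p},\qquad -1\le h<h'\le\infty.\tag{2.6}$$

For $s\ge0$, take $h=2^s\ell$ and cut $[1,n]$ into blocks of length $v=\min(2h,n)$. The sums of $X_{i,2h}-X_{i,h}$ over the odd blocks are independent, and so are those over the even blocks. Apply (2.4) to each family and Markov's inequality to the maxima within blocks. Since $v^{p/2-1}\Theta_{h+1,p}^p\le Ch^{-\kappa p}$ and $\Theta_{h+1,p}\le Ch^{-\kappa}$, for any $u_s>0$,

$$\mathbb P\Big(\max_{k\le n}\Big|\sum_{i\le k}(X_{i,2h}-X_{i,h})\Big|>u_s\Big)\le Cn(h^\kappa u_s)^{-p}+4\exp\{-c(h^\kappa u_s)^2/n\}.$$

Choose $u_s$ proportional to $2^{-s\kappa/2}$ with $\sum_su_s=u$, and sum over $s$. This proves the lemma when $(\ell^\kappa u)^2\ge n$. Otherwise it is trivial. $\square$

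Together with (2.1), the lemma gives, uniformly in $1\le\ell\le\infty$,

$$\mathbb P\Big(\max_{k\le v}\Big|\sum_{i=1}^kX_{i,\ell}\Big|>u\Big)\le Cvu^{-p}+C\exp(-cu^2/v).\tag{2.7}$$

**Proof of Theorem 1.** For bounded $n$, every term in (2.2) is $O(\mathcal E)$ by Markov's inequality. So let $n$ be large. We call a quantity *negligible* if it is $O(n^{1-\eta}\bar x^{-p})$ uniformly in $x$. Set

$$N=\lfloor n/m\rfloor,\qquad \ell=\lfloor m^{1/p}\rfloor,\qquad w=\bar xn^{-\lambda/(2p)},\qquad y=\bar xn^{-\lambda/p}.$$

Since $\kappa\le1/p$, the definition of $\lambda$ gives

$$\ell^{-\kappa}\le Cn^{-\lambda},\qquad m^{-1/2}\le Cn^{-2\lambda},\qquad m\le n^{1-2\lambda},\qquad n^{1-p/2}\le n^{-3\lambda}.\tag{2.8}$$

Also $y^2/n^{1-2\lambda}\ge n^\lambda\bar x^2/n$. Hence $\exp(-cy^2/n^{1-2\lambda})$ is negligible even after multiplication by a fixed power of $n$. For the same reason, the right side of (2.7) is at most $Cmu^{-p}$ when $v\le m$ and $u\ge y$.

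*Step 1: independent blocks.* Divide $[1,Nm]$ into $N$ blocks of length $m$. Let $J_i$ be the path on $\{0,\ldots,n\}$ whose increment at $t$ is $X_{t,\ell}$ if $t$ is one of the last $m-\ell$ indices of block $i$, and is $0$ otherwise. It depends only on the innovations in block $i$. Thus the $J_i$ are independent, and their laws agree up to a time shift. Put $\tilde S=\sum_iJ_i$ and $S=(S_k)_{0\le k\le n}$.

The path $S-\tilde S$ consists of three parts.

- The sums of $X_t-X_{t,\ell}$ are covered by Lemma 1.
- The $N$ omitted stretches of length $\ell$ are independent, because $2\ell\le m$. By (2.6), their maximal sums have $L^p$ norm $O(\sqrt\ell)$. We apply (2.4) to their totals and Markov's inequality within stretches, using $N\ell\le N\ell^{p/2}\le nm^{-1/2}$.
- The final stretch $(Nm,n]$ is covered by (2.7).

By (2.8), these bounds give

$$\mathbb P(\|S-\tilde S\|>w)\le Cn^{1-2\lambda}w^{-p}+C\exp(-cw^2/n^{1-2\lambda}).\tag{2.9}$$

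For the first block alone, Lemma 1 and (2.6) give

$$N\mathbb P(|T_m-T(J_1)|>w)\le Cn^{1-2\lambda}w^{-p}+CN\exp(-cw^2/m).\tag{2.10}$$

Both right sides are negligible. Moreover, by (2.7),

$$\mathbb P(\|J_1\|>u)\le Cmu^{-p},\qquad u\ge y.\tag{2.11}$$

Call block $i$ *large* on the event $L_i=\{\|J_i\|>y\}$. Then

$$\pi:=N\mathbb P(L_1)\le Cny^{-p}=Cn^{1+\lambda}\bar x^{-p}\le Cn^{-2\lambda},\tag{2.12}$$

so $\pi^2$ is negligible.

*Step 2: the blocks that are not large.* Let

$$U=\sum_jJ_j\mathbf 1_{L_j^c},\qquad U^{(i)}=\sum_{j\ne i}J_j\mathbf 1_{L_j^c}.$$

Write $Y_i$ for the end value of $J_i$. Put $\xi_i=Y_i\mathbf 1_{L_i^c}-\mathbb E(Y_i\mathbf 1_{L_i^c})$ and $\tilde\sigma=\|\xi_1\|_2/\sqrt m$.

The standard bound $|\operatorname{cov}(X_0,X_k)|\le\sum_j\theta_{j,2}\theta_{j+k,2}$ shows that the covariances at lags above $\sqrt m$ have absolute sum $O(m^{-\kappa/2})$. Hence $|\mathbb ES_m^2/m-\sigma^2|\le Cm^{-\kappa/2}$. We bound $\|S_m-Y_1\|_2$ by (2.6) and $\|Y_1-\xi_1\|_2$ by (2.11). Since $y\ge n^{1/3}$,

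$$|\tilde\sigma-\sigma|\le C\{m^{-\kappa/2}+\ell^{-\kappa}+(\ell/m)^{1/2}+y^{1-p/2}\}\le Cn^{-\lambda}.$$

As $\mathbb EY_1=0$, the total centering is $N|\mathbb E(Y_1\mathbf 1_{L_1})|\le Cny^{1-p}\le w$.

Apply (2.5), and write $g_i=\tilde\sigma(B_{im}-B_{(i-1)m})$ for a standard Brownian motion $B$ on $[0,n]$. The coupling error exceeds $w$ with probability at most

$$C_rNm^{p/2}y^{r-p}w^{-r}\le C_rn^{p/2+\lambda-r\lambda/(2p)}\bar x^{-p},$$

which is negligible for large $r$. By Gaussian tail bounds, there is also only a negligible probability that $|\tilde\sigma-\sigma|\,\|B\|>w$, or that $\sigma B$ oscillates by more than $w$ on a block or on $[Nm,n]$. Within each block, $U$ stays within $y\le w$ of its initial value. Therefore

$$\sup_{0\le t\le n}|U_{\lfloor t\rfloor}-\sigma B_t|\le5w$$

outside an event of negligible probability.

Let $W$ be $U$ or any $U^{(i)}$, and note that $\|U-U^{(i)}\|\le y$. For each of the three functionals $T$ and every real $u$, we obtain

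$$\Psi\Big(\frac{u+6w}{\sigma\sqrt n}\Big)-\nu\le\mathbb P(T(W)>u)\le\Psi\Big(\frac{u-6w}{\sigma\sqrt n}\Big)+\nu,\tag{2.13}$$

where $\nu$ is negligible.

If $z^2\le8p\log n$, then (1.3) shows that shifting $z$ by $O(w/\sqrt n)$ changes $\Psi(z)$ by a relative amount $O(n^{-\lambda/(2p)}\log n)$. If $z^2>8p\log n$, then

$$\Psi(z/2)\le4e^{-z^2/8}\le Cz^{-p}n^{-p/2}\le C\bar x^{-p},\tag{2.14}$$

which is negligible. In both cases,

$$\mathbb P(T(W)>u)=\Psi(z)+O(\mathcal E),\qquad |u-x|\le w.\tag{2.15}$$

*Step 3: reduction to one large block.* Fix $u$ with $|u-x|\le w$. On $L_i$ we have $U=U^{(i)}$, and $U^{(i)}$ is independent of $J_i$. By (2.12) and (2.15),

$$\mathbb P\Big(T(U)>u,\ \bigcup_iL_i\Big)\le\sum_i\mathbb P(L_i)\mathbb P(T(U^{(i)})>u)=O(\mathcal E).$$

If no block is large, then $\tilde S=U$. If only block $i$ is large, then $\tilde S=U^{(i)}+J_i$. Since $\sum_{i\ne j}\mathbb P(L_i\cap L_j)\le\pi^2$,

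$$\mathbb P(T(\tilde S)>u)=\Psi(z)+Q+O(\mathcal E),\qquad Q=\sum_i\mathbb P\big(T(U^{(i)}+J_i)>u,\ L_i\big).\tag{2.16}$$

*Step 4: the size of the large block.* Put $Q_\pm=N\mathbb P(T(J_1)>(1\pm\delta/2)\bar x)$. We claim that

$$Q_+-C\mathcal E\le Q\le Q_-+C\mathcal E.\tag{2.17}$$

If $z^2\le\lambda\log n$, then $\Psi(z)\ge cn^{-\lambda}$. Both $Q$ and $Q_\pm$ are at most $\pi\le Cn^{-\lambda}\Psi(z)$, so (2.17) holds.

Now let $z^2>\lambda\log n$, so that $\bar x=x$. By (2.13), applied to the supremum norm,

$$\mathbb P(\|U^{(i)}\|>\delta x/4)\le4\bar\Phi(\delta z/5)+\nu\le Cn^{-\eta}.\tag{2.18}$$

The $i$th event in $Q$ occurs whenever $T(J_i)>(1+\delta/2)x$ and $\|U^{(i)}\|\le\delta x/4$. Thus $Q\ge(1-Cn^{-\eta})Q_+$. Since $Q_+\le Cnx^{-p}$, the lower bound in (2.17) follows.

For the upper bound, it remains to consider outcomes with $T(J_i)\le(1-\delta/2)x$. Let $\beta=\lambda/(16p)$. Outcomes with $\|J_i\|>\beta x$ must also have $\|U^{(i)}\|>\delta x/4$. By independence, (2.11) and (2.18), their total contribution is negligible. By (2.13), outcomes with $y<\|J_i\|\le\beta x$ contribute at most

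$$\pi\{\Psi((1-2\beta)z)+\nu\}.$$

When $z^2>8p\log n$, this is negligible by (2.14). Otherwise,

$$\Psi((1-2\beta)z)\le Ce^{2\beta z^2}\Psi(z)\le Cn^\lambda\Psi(z),$$

and the contribution is $O(\mathcal E)$ by (2.12). This proves (2.17).

Finally, take $u=x\pm w$ in (2.16) and use (2.9) to return from $T(\tilde S)$ to $T_n$. Use (2.10) to replace $T(J_1)$ by $T_m$, with $\delta$ in place of $\delta/2$. Replacing $N$ by $n/m$ costs at most $Cm\bar x^{-p}$, which is negligible. This gives (2.2). $\square$

## 3. Exact Tail Asymptotics

Let $H:[0,\infty)\to(0,1]$ be nonincreasing, equal to $1$ on $[0,1]$, and regularly varying with index $-\alpha$, where $\alpha>2$. Define

$$\|Y\|_H=\inf\{t>0:\mathbb P(|Y|>tu)\le H(u)\text{ for all }u>0\}.$$

This is finite exactly when $\mathbb P(|Y|>u)=O(H(u))$.

One could try to measure dependence by $\|X_j-X_j'\|_H$. For ARCH processes, however, the contraction factor of order $\alpha$ equals one, so contraction gives no decay at that order. We therefore average over the future first and set

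$$\omega_j=\big\|\mathbb E\big(|X_j-X_j'|\mid\mathcal F_0\big)\big\|_H.$$

This measures the tail of the effect that the present innovation is expected to have $j$ steps later. It is a variant of the predictive dependence measure of Wu (2005).

**Theorem 2.** *Suppose that, for some $\chi>1/2-1/\alpha$,*

$$\Theta_{k,p}=O(k^{-\chi})\quad\text{for every }2<p<\alpha,\tag{3.1}$$

*where the implied constant may depend on $p$, and*

$$\sum_{j\ge k}\omega_j=O(k^{-\chi}).\tag{3.2}$$

*Then the following hold as $n\to\infty$, with all $o(1)$ terms uniform in $x\ge0$.*

(i) *We have*

$$\mathbb P(T_n>x)\le(1+o(1))\Psi(z)+CnH(\bar x).$$

*If $\liminf_{x\to\infty}\mathbb P(|X_0|>x)/H(x)>0$, then for $T_n=S_n^*$ the reverse inequality also holds, with some $c>0$ in place of $C$.*

(ii) *Suppose in addition that the limits*

$$b_k=\lim_{x\to\infty}\frac{\mathbb P(T_k>x)}{H(x)},\qquad k\ge1,\tag{3.3}$$

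*exist. Then $b=\lim_{k\to\infty}b_k/k$ exists and is finite, and*

$$\mathbb P(T_n>x)=(1+o(1))\,\Psi\Big(\frac{x}{\sigma\sqrt n}\Big)+(b+o(1))\,nH(\bar x).\tag{3.4}$$

Condition (3.3) holds when $(X_i)$ is jointly regularly varying and $\mathbb P(|X_0|>x)/H(x)$ has a finite positive limit. Indeed, $T_k$ is a continuous, positively homogeneous function of $(X_1,\ldots,X_k)$. No mixing, Markov or density assumption is made.

If $b>0$, comparing the two terms in (3.4) locates the transition. For $0<a<\alpha-2$, we have $\mathbb P(T_n>x)\sim\Psi(z)$ uniformly in $x^2\le a\sigma^2n\log n$. For $a>\alpha-2$, we have $\mathbb P(T_n>x)\sim bnH(x)$ uniformly in $x^2\ge a\sigma^2n\log n$. If $b=0$, the formula gives only an upper bound beyond the normal zone.

Since $x$ has no upper limit in (3.4), the formula can be integrated. This yields an exact counterpart of the Rosenthal inequality, up to the critical order.

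**Corollary 1.** *Assume (3.1)–(3.3) with $H(x)=\min(1,x^{-\alpha})$, and fix $2<q_0<\alpha$. Then, uniformly in $q_0\le q<\alpha$,*

$$\mathbb E(T_n)_+^q=(1+o(1))\,\sigma^qn^{q/2}\,\mathbb E\,T(B)_+^q+(b+o(1))\frac{\alpha n}{\alpha-q}.\tag{3.5}$$

Theorem 1 reduces the proof of Theorem 2 to the far tail $x\ge n^2$. There we can work with absolute values. We show that a large sum comes from a window of bounded length, by stopping when the absolute sum first becomes large and forecasting what remains. The stopping argument is in the spirit of Garsia (1973) and of the distribution function inequalities of Burkholder (1973).

Fix $r>\alpha$ with $1/2-1/r<\chi$. The Potter bounds (Bingham, Goldie, and Teugels (1987)) give, for $t\ge1$,

$$H(tu)\le Ct^{-2}H(u)\quad(u\ge1),\qquad H(u/t)\le Ct^rH(u)\quad(u>0).\tag{3.6}$$

Put $Z_j=|X_j|$, $\mu=\mathbb EZ_0$ and $A_t=Z_1+\cdots+Z_t$. Define the forecasts

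$$V_{t,k}=\mathbb E\Big(\sum_{j=t+k}^nZ_j\,\Big|\,\mathcal F_t\Big),\qquad 1\le t\le n,\quad k\ge0.$$

**Lemma 2.** *Under (3.2), there are constants $e_k\to0$ such that, for all $n\ge1$ and $u\ge\max(2n\mu,1)$,*

$$\mathbb P\Big(\max_{t\le n}V_{t,k}>u\Big)\le e_knH(u).$$

**Proof.** First let $d_1,\ldots,d_v$ be martingale differences with $\|d_i\|_H\le1$. We claim that

$$\mathbb P\Big(\max_{k\le v}\Big|\sum_{i\le k}d_i\Big|>u\sqrt v\Big)\le CH(u),\qquad u>0.\tag{3.7}$$

We may take $u\ge1$. Karamata's theorem gives

$$\mathbb E(|d_i|^r\mathbf 1_{|d_i|\le u})\le Cu^rH(u),\qquad \mathbb E(d_i^2\mathbf 1_{|d_i|>u})\le Cu^2H(u).$$

Split $d_i$ at the level $u$ and center both parts conditionally. The Burkholder and Doob inequalities, in $L^r$ for the first part and in $L^2$ for the second, give (3.7).

Let $\mathcal P_s=\mathbb E(\cdot\mid\mathcal F_s)-\mathbb E(\cdot\mid\mathcal F_{s-1})$. Since $\mathcal P_0Z_l=\mathbb E(|X_l|-|X_l'|\mid\mathcal F_0)$, we have $\|\mathcal P_sZ_{s+l}\|_H\le\omega_l$. Replacing $\omega_l$ by $\max(\omega_l,2^{-l})$, we may assume that $\omega_l>0$.

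Put $v_l=\min(l+1,n)$. Let $M_l$ be the maximum of $|\sum_{s\in I}\mathcal P_sZ_{s+l}|$ over all intervals $I\subset[1-l,n-l]$ with at most $v_l$ points. Expand $\mathbb E(Z_j\mid\mathcal F_t)=\mu+\sum_{s\le t}\mathcal P_sZ_j$, and group the terms of $V_{t,k}$ by the lag $l=j-s\ge k$. For fixed $l$, the index $s$ ranges over $t+k-l\le s\le\min(t,n-l)$, which is one of the permitted intervals. Hence

$$\max_{t\le n}V_{t,k}\le n\mu+\sum_{l\ge k}M_l.\tag{3.8}$$

Cut $[1-l,n-l]$ into at most $2n/v_l$ consecutive stretches of length $v_l$, the last possibly shorter. A permitted interval meets at most two of them. By (3.7),

$$\mathbb P(M_l>4\omega_l\sqrt{v_l}\,u)\le C(n/v_l)H(u).$$

Replace $u$ by $uv_l^{-1/r}$ and apply (3.6). With $c_l=4(l+1)^{1/2-1/r}\omega_l$, this gives $\mathbb P(M_l>c_lu)\le CnH(u)$ for all $u>0$. Integrating,

$$\mathbb E(M_l-c_lu)_+\le Cc_l\,nuH(u),\qquad u\ge1.$$

By (3.2) and the choice of $r$, the sum $\rho_k=\sum_{l\ge k}c_l$ is finite and tends to zero. Summing the last display over $l\ge k$ and applying Markov's inequality, we obtain

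$$\mathbb P\Big(\sum_{l\ge k}M_l>2\rho_ku\Big)\le CnH(u).$$

This bound is trivial for $u<1$. By (3.8), the probability in the lemma is therefore at most $CnH(u/(4\rho_k))$. By (3.6), we can take $e_k=C(\rho_k^2+\rho_k^r)$. $\square$

**Lemma 3.** *Under (3.2) alone, the conclusions of Theorem 2 hold uniformly in $x\ge n^2$.*

**Proof.** In this range $\Psi(z)=o(nH(x))$, so only the jump term matters.

Let $\tau(u)=\min\{t\ge1:A_t>u\}$. Apply the conditional Markov inequality on each event $\{\tau(u)=t,\ V_{t,k}\le au\}\in\mathcal F_t$, and then use Lemma 2. Whenever $a>0$ and $au\ge\max(2n\mu,1)$, this gives

$$\mathbb P\Big(\tau(u)\le n,\ \sum_{j=\tau(u)+k}^nZ_j>u\Big)\le a\mathbb P(A_n>u)+e_knH(au).\tag{3.9}$$

*Step 1: the order of the tail.* For $k=0$, the event in (3.9) contains $\{A_n>2u\}$. Take $a=4^{-r}$ and iterate (3.9) at $u=x/2,x/4,\ldots,x/2^I$. Here $I$ is the last index at which the restriction on $u$ holds, and $I=0$ if there is none. Then $2^{-I}\le Cn/x$. By (3.6), for all $x>0$,

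$$\mathbb P(A_n>x)\le a^I+Cn\sum_{i=1}^Ia^{i-1}2^{ir}H(x)\le C(n/x)^{2r}+CnH(x).\tag{3.10}$$

From now on let $x\ge n^2$. Then $(n/x)^{2r}\le x^{-r}\le CH(x)$, so

$$\mathbb P(A_n>tx)\le C(t^{-2}+t^{-2r})\,nH(x),\qquad t>0.\tag{3.11}$$

Since $T_n\le A_n$, this proves the upper bound in (i). Integrating (3.11), we also find that for every event $E$ and every $L\ge1$,

$$\mathbb E\{(A_n/x)\mathbf 1_E\}\le L\,\mathbb P(E)+CL^{-1}nH(x).\tag{3.12}$$

Take $E=\{\max_{j\le n}Z_j>2x\}$, which is contained in $\{S_n^*>x\}$. The left side of (3.12) is then at least $n\mathbb P(Z_0>2x)$. Choosing $L$ large proves the lower bound in (i).

*Step 2: one window carries the sum.* Fix $0<\delta<1/4$ and put $\tau=\tau(\delta x)$. For $k\ge1$, let $E_k$ be the event in (3.9) with $u=\delta x$, and set

$$f_k=\limsup_{n\to\infty}\ \sup_{x\ge n^2}\frac{\mathbb P(E_k)}{nH(x)}.$$

By (3.9) and (3.11), $f_k\le C_\delta a+Ce_k(a\delta)^{-r}$ for every $0<a<1$. Hence $f_k\to0$.

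On $\{\tau\le n\}\setminus E_k$, the variables $Z_j$ with $j\in[1,n]\setminus[\tau,\tau+k-1]$ sum to at most $2\delta x$.

*Step 3: the constant.* Fix $K>k$ and consider the intervals

$$I_s=(s,s+K]\cap[1,n],\qquad 1-K\le s\le n-1.$$

Let $T(I_s)$ be the statistic computed from $(X_j)_{j\in I_s}$, and let $D(u)$ be the number of $s$ with $T(I_s)>u$. Each index belongs to $K$ of the intervals, so

$$D(u)\le KA_n/u.\tag{3.13}$$

There are $n-K+1$ complete intervals and fewer than $2K$ incomplete ones. By (3.3) and stationarity, for fixed $t>0$,

$$\frac{\mathbb ED(tx)}{nH(x)}\to t^{-\alpha}b_K\quad\text{uniformly in }x\ge n^2.\tag{3.14}$$

Suppose that $\tau\le n$ and $E_k$ does not occur. There are $K-k+1$ values of $s$ for which $(s,s+K]$ contains $[\tau,\tau+k-1]$. For these, $|T(I_s)-T_n|\le2\delta x$ by Step 2. At most $2k$ other intervals meet this window, and all remaining intervals have $T(I_s)\le2\delta x$. Thus, outside $E_k$,

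$$(K-k)\mathbf 1_{T_n>x}\le D((1-2\delta)x),\qquad D((1+2\delta)x)\le K\mathbf 1_{T_n>x}+2k\mathbf 1_{A_n>\delta x}.$$

Both inequalities are trivially true when $\tau>n$.

Let $\overline b$ and $\underline b$ be the upper and lower limits of $\mathbb P(T_n>x)/(nH(x))$ as $n\to\infty$ with $x\ge n^2$. Take expectations in the two inequalities and use (3.11) and (3.14). In the second, bound the contribution of $E_k$ by (3.13) and (3.12). We obtain

$$\Big(1-\frac kK\Big)\overline b\le(1-2\delta)^{-\alpha}\frac{b_K}{K}+f_k,$$

$$(1+2\delta)^{-\alpha}\frac{b_K}{K}\le\underline b+C_\delta\frac kK+Lf_k+\frac CL.$$

Let $K\to\infty$, $k\to\infty$, $L\to\infty$ and $\delta\to0$, in this order. Then

$$\overline b\le\liminf_K\frac{b_K}K\le\limsup_K\frac{b_K}K\le\underline b.$$

All four quantities therefore agree, and they are finite by (3.11). This proves (ii) in the far tail. $\square$

**Proof of Theorem 2.** By Lemma 3, it remains to treat $x<n^2$. Fix $0<\delta\le1/2$ and take $\gamma=1/5$. By (3.1), Theorem 1 applies for every $2<p<\alpha$.

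Since $\chi>1/2-1/\alpha$, the exponent $\eta$ in (2.3) has a positive limit as $p\uparrow\alpha$. We can therefore choose $p$ with $4(\alpha-p)<\eta$. Regular variation gives $\bar x^{-p}\le C\bar x^{2(\alpha-p)}H(\bar x)$, and $\bar x\le n^2$. Hence

$$n^{1-\eta}\bar x^{-p}=o(nH(\bar x)).$$

For large $n$ we have $(1-\delta)\bar x\ge m^2$, so Lemma 3 applies to both block probabilities in (2.2). This proves (i). Under (3.3), it gives

$$\frac nm\mathbb P(T_m>(1\pm\delta)\bar x)=\{b(1\pm\delta)^{-\alpha}+o(1)\}\,nH(\bar x)$$

uniformly in $x$. Since $\delta$ is arbitrary, (3.4) follows. $\square$

**Proof of Corollary 1.** Integrate (3.4) against $qx^{q-1}dx$, using

$$n\int_0^\infty qx^{q-1}\bar x^{-\alpha}dx=\frac{\alpha n}{\alpha-q}\,n^{-(\alpha-q)/2}.$$

If $\alpha-q\le(\log n)^{-2}$, the last factor tends to one uniformly. Otherwise $n/(\alpha-q)\le n(\log n)^2=o(n^{q_0/2})$, and the difference is absorbed by the first term of (3.5). $\square$

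**Remark 1.** If the $\omega_j$ are finite and decay faster than every power of $j$, then (3.1) is automatic. Indeed, $\theta_{j,1}\le C\omega_j$. Also, (3.10) with $n=1$ shows that $X_0\in L^{p'}$ for all $p'<\alpha$. For $p<p'<\alpha$, Hölder's inequality gives $\theta_{j,p}\le\theta_{j,1}^t(2\|X_0\|_{p'})^{1-t}$ with some $t>0$.

**Example 1** (Iterated random functions). Let $W_i=F_{\varepsilon_i}(W_{i-1})$ be a stationary causal recursion in $\mathbb R^d$ with $\mathbb P(|W_0|>x)=O(H(x))$. Assume contraction in mean: for some $\rho<1$ and all $j,w,w'$,

$$\mathbb E\big|F_{\varepsilon_j}\circ\cdots\circ F_{\varepsilon_1}(w)-F_{\varepsilon_j}\circ\cdots\circ F_{\varepsilon_1}(w')\big|\le C\rho^j|w-w'|.\tag{3.15}$$

Let $X_i=h(W_i)-\mathbb Eh(W_i)$ with $h$ Lipschitz, and suppose that $\sigma>0$. Then

$$\mathbb E(|X_j-X_j'|\mid\mathcal F_0)\le C\rho^j\{|W_0|+\mathbb E(|W_0|\mid\mathcal F_{-1})\}.$$

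By Jensen's inequality, the last conditional expectation exceeds $2x$ with probability at most $x^{-1}\mathbb E(|W_0|-x)_+=O(H(x))$. Hence $\omega_j=O(\rho^j)$. By Remark 1, Theorem 2(i) applies and gives a Nagaev inequality at the index $\alpha$ itself. Formula (3.4) holds whenever the limits (3.3) exist.

This includes the GARCH model

$$X_i=s_i\varepsilon_i,\qquad s_i=\Big\{a_0+\sum_{k=1}^d(a_kX_{i-k}^2+a_k's_{i-k}^2)\Big\}^{1/2}.$$

Here $\mathbb E\varepsilon_0=0$, $\mathbb E\varepsilon_0^2=1$, $a_0>0$, and the other coefficients are nonnegative with $\sum_{k\ge1}(a_k+a_k')<1$. Take the last $d$ values of $(s_i,X_i)$ as the state. Let $\Delta$ denote the difference between two trajectories driven by the same innovations. The triangle inequality gives

$$(\Delta s_j)^2\le\sum_k\{a_k(\Delta X_{j-k})^2+a_k'(\Delta s_{j-k})^2\},$$

and $\mathbb E(\Delta X_j)^2=\mathbb E(\Delta s_j)^2$ for $j\ge1$. This proves (3.15). By independence of $s_0$ and $\varepsilon_0$, the tail of $s_0$ is $O(H)$ when that of $|X_0|$ is. Thus (3.4) holds for every such model that is jointly regularly varying with index $\alpha>2$. Conditions for regular variation are given by Basrak, Davis, and Mikosch (2002).

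**Example 2** (ARCH near the critical order). Consider the model in Example 1 of Liu, Xiao, and Wu (2013),

$$X_i=\varepsilon_i(a_0+a_1X_{i-1}^2)^{1/2},$$

with standard normal $\varepsilon_i$, $a_0>0$ and $0<a_1<1$. Here $\sigma^2=a_0/(1-a_1)$. Let $\alpha>2$ solve $a_1^{\alpha/2}\mathbb E|\varepsilon_0|^\alpha=1$. By Goldie (1991), $\mathbb P(|X_0|>x)\sim c_0x^{-\alpha}$ for some $c_0>0$.

Given $|X_0|>x$, the variables $X_j/|X_0|$, $j\ge0$, converge jointly in law as $x\to\infty$. The limit is $(\zeta_j)$, where $\zeta_0$ is an independent fair sign and $\zeta_j=\sqrt{a_1}\,\varepsilon_j|\zeta_{j-1}|$. The process is therefore jointly regularly varying (Basrak and Segers (2009)).

Take $T_n=S_n$ and $H(x)=\min(1,x^{-\alpha})$. The increment formula of Mikosch and Wintenberger (2014) reads

$$b_{k+1}-b_k=c_0\,\mathbb E\{(\zeta_0+\cdots+\zeta_k)_+^\alpha-(\zeta_1+\cdots+\zeta_k)_+^\alpha\}.$$

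Put $R=\sum_{j\ge1}\zeta_j$. Since $\sum_j|\zeta_j|\in L^{\alpha-1}$, dominated convergence and symmetry give

$$b=\frac{c_0}{2}\,\mathbb E\big(|1+R|^\alpha-|R|^\alpha\big).$$

This is positive because $R$ is symmetric and $|\cdot|^\alpha$ is strictly convex. For fixed $q_0\in(2,\alpha)$, Corollary 1 now yields

$$\mathbb E|S_n|^q\sim\sigma^qn^{q/2}\,\mathbb E|\varepsilon_0|^q+\frac{2b\alpha n}{\alpha-q},\qquad\text{uniformly in }q_0\le q<\alpha.$$

The moments thus cease to be Gaussian when $\alpha-q$ is of order $n^{1-\alpha/2}$.

The constant $b$ for $S_n^*$ is also positive, by Theorem 2(i). Hence $\|S_n^*\|_q$ has exact order $\sqrt n+\{n/(\alpha-q)\}^{1/q}$. At $\alpha-q=1/n$ this is $\sqrt n+n^{2/\alpha}$, whereas the bound in that earlier example has order $n^{5/2}$.

**Example 3** (Transforms of linear processes). Let $Y_i=\sum_{j\ge0}a_j\varepsilon_{i-j}$, where $\mathbb P(\pm\varepsilon_0>x)/H(x)\to q_\pm$ and $q_++q_-=1$. Suppose that $\sum_{j\ge k}|a_j|=O(k^{-\chi})$ with $\chi>1/2-1/\alpha$. Let $h$ be Lipschitz, with $h(ty)/t\to h_0(y)$ as $t\to\infty$. Put $X_i=h(Y_i)-\mathbb Eh(Y_i)$ and assume that $\sigma>0$.

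Since $|X_j-X_j'|\le C|a_j||\varepsilon_0-\varepsilon_0'|$, conditions (3.1) and (3.2) hold. Set $a_j=0$ for $j<0$. The vector $(Y_1,\ldots,Y_k)$ is regularly varying, and its limit measure is the sum of those of the vectors $\varepsilon_s(a_{1-s},\ldots,a_{k-s})$; see Hult and Samorodnitsky (2008). For $T_n=S_n$, it follows that

$$b_k=\sum_{s\le k}\sum_\pm q_\pm\Big(\sum_{i=1}^kh_0(\pm a_{i-s})\Big)_+^\alpha.$$

The terms with $s\le0$ total at most $C\sum_{i=1}^k\sum_{j\ge i}|a_j|=o(k)$. Therefore (3.4) holds with

$$b=q_+\Big(\sum_jh_0(a_j)\Big)_+^\alpha+q_-\Big(\sum_jh_0(-a_j)\Big)_+^\alpha.$$

## 4. Sharpness of the Dependence Conditions

We now show that the exponent in Theorem 2 cannot be lowered, and that (3.2) cannot be omitted even when the ordinary dependence measures decay geometrically. The first construction uses rare high excursions of moving averages. Li and Wu (2026) used this device to obstruct strong approximation.

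**Theorem 3.** *Let $\alpha>2$, $H(x)=\min(1,x^{-\alpha})$ and $T_n=S_n$. In each of the following cases there is a process (1.2) with $\sigma>0$ and $b_k=k/2$ for all $k$, such that*

$$\limsup_{n\to\infty}\ \sup_{x\ge\sqrt n}\frac{\mathbb P(S_n>x)}{\bar\Phi(z)+nH(x)}=\infty.$$

(i) *The bounds (3.1) and (3.2) hold with any prescribed $0<\chi<1/2-1/\alpha$.*

(ii) *For every $2<p<\alpha$, the coefficients $\theta_{j,p}$ decay geometrically.*

**Proof.** Let the $\xi_i$ be i.i.d. and symmetric, with $\mathbb P(|\xi_0|>x)=H(x)$. In both cases we take $X_i=\xi_i+W_i$, where $(W_i)$ is a centered causal process independent of $(\xi_i)$, and $W_0\in L^\alpha$. Then $\sigma^2\ge\mathbb E\xi_0^2>0$. Finite sums of the $W_i$ have tails $o(x^{-\alpha})$, so $b_k=k/2$.

(i) Choose $s>0$, $\alpha'>\alpha$ and an integer $L\ge2$ such that

$$\alpha'\chi<s,\qquad s':=\frac{s}{1-1/L}<\frac\alpha2-1.$$

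Let $n$ range over the sufficiently large powers of two, and define $t_n>0$ by $\bar\Phi(t_n)=n^{-s}$. With independent standard normal variables $e_{n,i}$, put

$$G_{n,i}=\frac{1}{\sqrt{Ln}}\sum_{j=0}^{Ln-1}e_{n,i-j},\qquad W_{n,i}=\frac{(\log n)^2}{\sqrt n}\big\{(G_{n,i}-t_n)_+-\mathbb E(G_{n,i}-t_n)_+\big\}.$$

The series $W_i=\sum_nW_{n,i}$ converges in $L^\alpha$.

Resampling $e_{n,0}$ changes $(G_{n,j}-t_n)_+$ only if $0\le j<Ln$ and one of the two versions of $G_{n,j}$ exceeds $t_n$. The change is at most $(Ln)^{-1/2}|e_{n,0}-e_{n,0}'|$. By Hölder's inequality, the $L^\alpha$ dependence coefficients of $(W_{n,i})_i$ sum to at most

$$C(\log n)^2n^{-s/\alpha'}\le Cn^{-\chi}.$$

Summing over the $n$ with $Ln>k$ gives $\Theta_{k,\alpha}\le Ck^{-\chi}$ for $k\ge1$. Both $\omega_j$ and $\theta_{j,p}$, $p<\alpha$, are at most $\theta_{j,\alpha}$, and both are finite at $j=0$. Thus the bounds (3.1) and (3.2) hold with the prescribed $\chi$.

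The normal variable $\bar G=n^{-1}\sum_{i=1}^nG_{n,i}$ has variance at least $1-1/L$. Hence $\mathbb P(\bar G>t_n+1)\ge n^{-s'+o(1)}$. On this event, convexity and $\mathbb E(G_{n,i}-t_n)_+<1/2$ give

$$\sum_{i=1}^nW_{n,i}\ge\tfrac12\sqrt n(\log n)^2.$$

The rest of $S_n$ is independent of this event, centered, and has variance $O(n)$. Consequently,

$$\mathbb P(S_n>\sqrt n\log n)\ge n^{-s'+o(1)}.$$

At this level $\bar\Phi(z)+nH(x)=O(n^{1-\alpha/2})$, which is smaller by a power of $n$.

(ii) Fix $2<s<\alpha$. Let the $\zeta_i$ be i.i.d. and symmetric, with $\mathbb P(|\zeta_0|>u)=(u/e)^{-\alpha}(\log u)^{-s}$ for $u\ge e$. Put

$$W_i=\sum_{j\ge0}\zeta_{i-j}\mathbf 1\{\log|\zeta_{i-j}|>j\}.$$

Since $s>2$, we have $\mathbb E(|\zeta_0|^\alpha\log|\zeta_0|)<\infty$. Rosenthal's inequality then gives $W_0\in L^\alpha$. For $p<\alpha$ and $j\ge1$,

$$\theta_{j,p}\le2\|\zeta_0\mathbf 1_{|\zeta_0|>e^j}\|_p\le Ce^{-j(\alpha-p)/p}.$$

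Grouped by innovation, $S_n$ is a sum of independent symmetric variables. For large $n$ and $1\le t\le n/2$, the term contributed by $\zeta_t$ exceeds $n$ in absolute value whenever $|\zeta_t|>2n/\log n$. By Lévy's inequality and symmetry,

$$\mathbb P(S_n>n)\ge\frac14\mathbb P\Big(\max_{1\le t\le n/2}|\zeta_t|>\frac{2n}{\log n}\Big)\ge c\,nH(n)(\log n)^{\alpha-s}.$$

Since $s<\alpha$, the conclusion follows with $x=n$. $\square$

Our results do not decide whether (3.4) holds in the boundary case $\chi=1/2-1/\alpha$.
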